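\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Supervised Clustering in the Anisotropic Sub-Gaussian Mixture Model:\\ A Short Proof of the Risk Bound for Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Minsker, Ndaoud and Shen, which bounds the risk of ridge and minimum norm interpolating classifiers in an anisotropic sub-Gaussian mixture. The classifier is compared with a weighted average of the sample whose weights cancel the noise in the leading eigendirections. One first-order optimality condition then controls both the margin and the variance, and no inverse Gram matrix has to be expanded. The only substantial result quoted is the Hanson--Wright inequality. The bound obtained is somewhat stronger than the original one and holds for arbitrary fixed labels. We also give a short proof of the matching minimax lower bound.
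\end{abstract}

\section{Introduction}

A linear classifier that fits its training labels exactly can be minimax optimal, even when the noise has many very large eigenvalues. Minsker, Ndaoud and Shen \cite{MNS} established this through a risk bound that covers the whole ridge path. This bound, Theorem 3.1 of \cite{MNS}, is their main result, and our purpose is to prove it more simply.

\subsection{Statement of the problem}

The training sample consists of pairs $(Y_i,\eta_i)$ with
\[
Y_i=\eta_i\theta+W_i,\qquad W_i=V\Lambda^{1/2}w_i,\qquad i=1,\dots,n.
\]
Here $\theta\in\mathbb R^p$, and $\Sigma=V\Lambda V^\top$ is the spectral decomposition of the positive definite noise covariance. The vectors $w_i$ are i.i.d. Their coordinates are independent, centered, of unit variance, and satisfy $\E e^{sw_{ij}}\le e^{s^2/2}$ for all real $s$. The labels $\eta_i\in\{-1,1\}$ are arbitrary and fixed. Random labels independent of the noise are covered by conditioning.

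The risk $\R(\hat\eta)$ is the probability, given the sample, that $\hat\eta$ mislabels an independent observation with a uniformly random label. If $u$ depends only on the sample and $\langle\theta,u\rangle>0$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\R\big(\sign\langle u,\cdot\rangle\big)\le\exp\left(-\frac{\langle\theta,u\rangle^2}{2\|\Sigma^{1/2}u\|^2}\right).
\end{equation}
For $\lambda\ge0$, let $\hat\theta_\lambda$ be the minimizer of least Euclidean norm of
\[
x\mapsto\frac1n\sum_{i=1}^n(\eta_i-\langle Y_i,x\rangle)^2+\lambda\|x\|^2,
\]
and let $\hat\eta_\lambda=\sign\langle\hat\theta_\lambda,\cdot\rangle$. Thus $\hat\theta_0$ is the minimum norm interpolator whenever an interpolator exists. The averaging classifier is $\hat\eta_{\rm ave}=\sign\langle\sum_i\eta_iY_i,\cdot\rangle$.

\subsection{Notation and definitions}

These classifiers commute with rotations, so we take $V=I_p$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Sums over coordinates stop at $p$, and $\lambda_j=0$ for $j>p$. The projector onto the coordinates $j\le k$ is $\pi_k$. The spectral and Frobenius norms are $\|\cdot\|_\infty$ and $\|\cdot\|_F$, and $r(A)=\Tr(A)/\|A\|_\infty$. We write $\one=(1,\dots,1)^\top\in\mathbb R^n$ and $P=I_n-\one\one^\top/n$.

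A random matrix or vector is \emph{standard} if its entries are independent and each satisfies the conditions imposed on $w_{ij}$. If $G$ is standard and $x$ is a fixed unit vector, then $Gx$ is standard.

As in \cite{MNS}, fix a sufficiently large absolute constant $C_1>1$ and put
\[
k^*(\lambda)=\min\Big\{0\le k<p:\ \sum_{j>k}\lambda_j+n\lambda\ge C_1n\lambda_{k+1}\Big\}.
\]
We assume that this set is nonempty, since otherwise the hypotheses of \cite[Theorem 3.1]{MNS} force $\theta=0$. The positive constants $c,C$, and those hidden in $\lesssim$, depend at most on $C_1$.

\subsection{Related work}

Cao, Gu and Belkin \cite{CGB} and Wang and Thrampoulidis \cite{WT} bounded the risk of interpolation in this model when the noise has large effective rank. Hashimoto, Volgushev and Zwiernik \cite{HVZ} studied the maximum margin classifier under much weaker moment assumptions. The separation of a few leading eigenvalues from a tail of large effective rank comes from regression, and is due to Bartlett, Long, Lugosi and Tsigler \cite{BLLT}; see also \cite{TB}.

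The proof in \cite{MNS} expands $\hat\theta_\lambda$ by a rank-two Woodbury identity (Lemmas 1--3 there). It then proves four estimates for the inverse of the regularized Gram matrix of the noise (Lemmas 6--9). These use eigenvalue bounds from \cite{BLLT}, a leave-one-coordinate-out argument, and the randomness of the labels. Our numbering and comparisons refer to the arXiv version of \cite{MNS}.

The closest later work is by Tsigler, Chamon, Frei and Bartlett \cite{TCFB}. They obtain finer bounds, and also treat label noise, when the labels are random and the number of leading eigenvalues is small compared with $n$. They observe that the interpolator is proportional to the projection of the origin onto the affine hull of the points $\eta_iY_i$. From this they pass to explicit formulas in the inverse Gram matrix, whose terms are then estimated. We start from the ridge version of their observation, but we never solve the projection problem.

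Three other devices are borrowed. Satisfying a constraint first and then bounding the correction by coercivity is the usual stability argument for saddle-point systems \cite{Brezzi}. Treating the largest coefficients of a random sum separately is familiar from \cite{MS}. Lemma \ref{lem:smin} is a variant of the smallest singular value bounds of \cite{LPRT,RV09}, and its proof uses the idea in \cite{RV09} of projecting away all columns outside a block.

\subsection{Contribution}

\begin{itemize}
\item We prove \cite[Theorem 3.1]{MNS} in full: for all $\lambda\ge0$, all $k^*(\lambda)\le n/2$, sub-Gaussian noise and every confidence level. The new step is a comparison with averaging weights that cancel the leading noise. A single linear equation, \eqref{eq:foc}, replaces the Woodbury expansion and all estimates on the inverse Gram matrix.
\item The same argument removes two factors of $k^*$ from the bound. As a result, the minimax optimality of interpolation, which has its own proof in \cite{MNS}, becomes a direct corollary.
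\item To make this optimality statement self-contained, we derive the minimax lower bound of \cite{MNS} from a one-dimensional computation. The proof of the main theorem does not use it.
\end{itemize}
We do not revisit the results of \cite{MNS} on support vectors and on corrupted samples.

\section{Minimax clustering: the benchmark}

For $\Delta>0$, define
\[
\rho(\Delta)=\frac{\Delta^4}{\Delta^2+r(\Sigma^2)/n}.
\]
This function is increasing and satisfies $\rho(\Delta)\le\Delta^2$. The following statement contains Theorem 2.1 of \cite{MNS} and the matching bound in their Theorem 2.2.

\begin{theorem}\label{thm:minimax}
Let the noise be Gaussian. For every $\Sigma$ and every $\Delta>0$,
\[
\frac14e^{-4\rho(\Delta)}\le\inf_{\hat\eta}\sup_{\|\theta\|^2\ge\Delta^2\lambda_1}\E\R(\hat\eta)\le\sup_{\|\theta\|^2\ge\Delta^2\lambda_1}\E\R(\hat\eta_{\rm ave})\le Ce^{-c\rho(\Delta)},
\]
where the infimum is over all measurable classifiers.
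\end{theorem}

\section{Interpolation vs regularization: the risk bound}

We now state the main theorem. The product $k\lambda_k^2$ is read as $0$ when $k=0$.

\begin{theorem}\label{thm:main}
Let $\lambda\ge0$, $\delta\in(0,1)$ and $\theta\in\mathbb R^p$. Suppose that $k=k^*(\lambda)\le n/2$, and define $D>0$ by
\[
D^2=\theta^\top\Sigma\theta+\frac{k\lambda_k^2+\sum_{j>k}\lambda_j^2}{n}+\frac{\lambda_{k\vee1}^2\log(1/\delta)}{n}.
\]
Then, with probability at least $1-\delta-e^{-cn}$,
\[
\R(\hat\eta_\lambda)\le C\exp\left(-c\,\frac{\|\theta-\pi_k\theta\|^4}{D^2}\right).
\]
\end{theorem}

The theorem of \cite{MNS} also assumes that $\|\pi_k\theta\|^2\le\|\theta\|^2/5$. In that case $\|\theta-\pi_k\theta\|^2\ge4\|\theta\|^2/5$. Since $\lambda_{k\vee1}^2\le k\lambda_k^2+\lambda_{k+1}^2$, we obtain, with the same probability,
\[
\R(\hat\eta_\lambda)\le C\exp\left(-c\,\frac{\|\theta\|^4}{(1+k)\theta^\top\Sigma\theta+\frac{k\lambda_k^2+\sum_{j>k}\lambda_j^2}{n}+\frac{(k\lambda_k^2+\lambda_{k+1}^2)\log(1/\delta)}{n}}\right).
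\]
This is exactly \cite[Theorem 3.1]{MNS}.

The idea of the proof is as follows. Up to a positive factor, $\hat\theta_\lambda$ is a weighted average $\sum_i\alpha_i\eta_iY_i$ with $\sum_i\alpha_i=1$. Because $k\le n/2$, a small change of the uniform weights produces weights $a$ that cancel the noise in the first $k$ coordinates. These weights are independent of the remaining noise, so the average they define is easy to analyze. The remaining noise, together with the penalty, makes the problem solved by $\alpha$ strongly convex. This keeps $\alpha$ close to $a$.

Proposition 3.1 of \cite{MNS} follows by choosing $\delta$.

\begin{corollary}\label{cor:minimax}
Suppose that $k=k^*(\lambda)\le n/2$, $\|\pi_k\theta\|^2\le\|\theta\|^2/5$ and $\|\theta\|^2\ge\Delta^2\lambda_1$. Then
\[
\E\R(\hat\eta_\lambda)\le Ce^{-c\rho(\Delta)}+e^{-cn}.
\]
\end{corollary}

\appendix

\section{Proofs for minimax clustering}

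\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{The lower bound.}
As in \cite{Ndaoud,MNS}, we place a prior on $\theta$ and test the new label. Let $\theta_j=\epsilon_j\mu_j\sqrt{\lambda_j}$, where the $\epsilon_j$ are independent uniform signs and $\sum_j\mu_j^2\lambda_j=\Delta^2\lambda_1$. Let $\Prob_\pm$ be the joint law of the sample and the new point when the new label is $\pm1$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov}, the average of the two error probabilities of any test is at least $\frac14e^{-\KL(\Prob_+,\Prob_-)}$.

Both laws are products over the $p$ coordinates. Fix $j$ and write $\mu=\mu_j$, $x_i=\eta_iY_{ij}/\sqrt{\lambda_j}$, $S=\sum_{i\le n}x_i$ and $y=Y_{n+1,j}/\sqrt{\lambda_j}$. Under $\Prob_\pm$, the density of $(x,y)$ with respect to $\mathcal N(0,I_{n+1})$ is
\[
e^{-(n+1)\mu^2/2}\cosh\big(\mu(S\pm y)\big).
\]
The likelihood ratio is even, so we may take $\epsilon_j=1$ when averaging its logarithm under $\Prob_+$. Then $\mu(S\pm y)$ has the law of $(n\pm1)\mu^2+\zeta$, where $\zeta\sim\mathcal N(0,(n+1)\mu^2)$. The function $f(z)=\E\log\cosh(z+\zeta)$ satisfies $f'(0)=0$, $f'\le1$ and $f''\le1$. Hence coordinate $j$ contributes
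\[
f\big((n+1)\mu^2\big)-f\big((n-1)\mu^2\big)\le\int_{(n-1)\mu^2}^{(n+1)\mu^2}\min(1,z)\,dz\le2\min(\mu^2,n\mu^4)
\]
to the divergence. The choice $(\mu_j)=(\Delta,0,\dots,0)$ gives $\KL\le2\Delta^2$. The choice $\mu_j^2=\Delta^2\lambda_1\lambda_j/\Tr(\Sigma^2)$, which follows the variance profile in \cite{MNS}, gives $\KL\le2n\Delta^4/r(\Sigma^2)$. The smaller of these two bounds is at most $4\rho(\Delta)$.

\paragraph{The upper bound.}
We recall the argument of \cite{MNS}. By the properties of $\rho$, we may assume that $\|\theta\|^2=\Delta^2\lambda_1$ and $\Delta\ge1$. Let $u=\theta+\xi$ with $\xi=n^{-1}\sum_i\eta_iW_i$. The vector $\sqrt n\,\Sigma^{-1/2}\xi$ is standard. Chernoff's bound and Lemma \ref{lem:hw}, with $Q=\Sigma^2$ and $s=n\Delta^2$, give
\[
\langle\theta,u\rangle\ge\Delta^2\lambda_1/2,\qquad\|\Sigma^{1/2}u\|^2\lesssim\lambda_1^2\big(\Delta^2+r(\Sigma^2)/n\big)
\]
outside an event of probability at most $2e^{-n\Delta^2/8}$. Now apply \eqref{eq:chernoff}. \qed

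\section{Proofs for interpolation vs regularization}

\subsection{Proof of Theorem \ref{thm:main}}

Let $G$ be the standard $p\times n$ matrix with columns $\eta_iw_i$, and denote its rows by $g_1^\top,\dots,g_p^\top$. Put $Z=\Sigma^{1/2}G$, $\pi=\pi_k$, $\bar Z=(I_p-\pi)Z$, $\bar\theta=(I_p-\pi)\theta$, and
\[
B=\bar Z^\top\bar Z+n\lambda I_n,\qquad L=\sum_{j>k}\lambda_j+n\lambda,\qquad T=\sum_{j>k}\lambda_j^2.
\]
The definition of $k^*$ and its minimality give
\begin{equation}\label{eq:L}
C_1n\lambda_{k+1}\le L,\qquad\text{and}\qquad L\le C_1n\lambda_k\ \text{ if }k\ge1.
\end{equation}
Let $\Gamma$ be the $n\times k$ matrix with columns $g_1,\dots,g_k$. The comparison weights are
\[
a=\one/n-(\Gamma^\top P)^+\,\Gamma^\top\one/n,
\]
where $^+$ denotes the pseudoinverse, and $a=\one/n$ if $k=0$. The subtracted term lies in the range of $P$, so $\one^\top a=1$. The vector $a$ is independent of $(g_j)_{j>k}$.

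\paragraph{Control of the noise.}
We claim that, with probability at least $1-\delta-e^{-cn}$,
\begin{gather}
\tfrac12LI_n\preceq B\preceq2LI_n,\qquad\|Z^\top\bar\theta\|^2\le\tfrac18L\|\bar\theta\|^2,\label{eq:N1}\\
\sqrt n\,\|\Sigma^{1/2}\pi x\|\lesssim\|PZ^\top\pi x\|\quad\text{for all }x\in\mathbb R^p,\label{eq:N2}\\
\pi Za=0,\qquad\|a\|\lesssim n^{-1/2},\qquad\|\Sigma^{1/2}Za\|\lesssim D,\label{eq:N3}\\
\|Z^\top\theta\|+\|Z^\top\bar\theta\|+\|PBa\|\lesssim\sqrt n\,D.\label{eq:N4}
\end{gather}
Let $b\ge1$ be an absolute constant and let $t=\min\{\log(4/\delta),bn\}\ge1$. We use Lemma \ref{lem:smin} once. We use Lemma \ref{lem:hw} five times for $G$ with $s=bn$, and twice for a vector with $s=t$. The total failure probability is at most $\delta+e^{-c_0n}+7e^{-bn}$. We fix $b$ so that this is at most $\delta+e^{-c_0n/2}$ for all $n\ge1$. Since $\lambda_{k\vee1}^2\le k\lambda_k^2+T$, we have
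\[
k\lambda_k^2+T+t\lambda_{k\vee1}^2\lesssim nD^2.
\]

\emph{Proof of \eqref{eq:N1}.} Apply Lemma \ref{lem:hw} with $Q=(I_p-\pi)\Sigma$, and with $Q=\Sigma^{1/2}xx^\top\Sigma^{1/2}$ for $x\in\{\theta,\bar\theta\}$. This gives
\[
\|B-LI_n\|_\infty\le K\big(\sqrt{bnT}+bn\lambda_{k+1}\big),\qquad\|Z^\top x\|^2\le2Kbn\,x^\top\Sigma x.
\]
We have $T\le\lambda_{k+1}L$, $\bar\theta^\top\Sigma\bar\theta\le\lambda_{k+1}\|\bar\theta\|^2$ and $n\lambda_{k+1}\le L/C_1$. So \eqref{eq:N1} holds once $C_1$ is large in terms of the absolute constants $K$ and $b$. The same display bounds the first two terms of \eqref{eq:N4}.

\emph{Proof of \eqref{eq:N2} and \eqref{eq:N3}.} Inequality \eqref{eq:N2} is Lemma \ref{lem:smin} for $\Gamma$. For $k\ge1$, that lemma says that all $k$ singular values of $\Gamma^\top P$ are at least $c_0\sqrt n$. Hence $\Gamma^\top a=0$, that is, $\pi Za=0$. Lemma \ref{lem:hw} for the standard vector $\Gamma^\top\one/\sqrt n$ then gives
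\[
\|Pa\|\lesssim n^{-3/2}\|\Gamma^\top\one\|\lesssim\sqrt{k+t}/n.
\]
For $k=0$ we have $Pa=0$. In both cases, using $k+t\lesssim n$ and \eqref{eq:L},
\begin{equation}\label{eq:Pa}
\|a\|^2=1/n+\|Pa\|^2\lesssim1/n,\qquad L\|Pa\|\lesssim\sqrt n\,D.
\end{equation}
Conditionally on $\Gamma$, the vector $(\langle g_j,a\rangle/\|a\|)_{j>k}$ is standard. By Lemma \ref{lem:hw},
\[
\|\Sigma^{1/2}Za\|^2=\sum_{j>k}\lambda_j^2\langle g_j,a\rangle^2\lesssim\|a\|^2(T+t\lambda_{k+1}^2)\lesssim D^2.
\]

\emph{Proof of \eqref{eq:N4}.} It remains to bound $PBa$. Split the coordinates at $n$:
\[
Ba=\sum_{k<j\le n}\lambda_j\langle g_j,a\rangle g_j+\sum_{j>n}\lambda_j(g_jg_j^\top-I_n)a+\Big(n\lambda+\sum_{j>n}\lambda_j\Big)a.
\]
Lemma \ref{lem:hw} with $Q=\pi_n$ gives $\|\pi_nG\|_\infty\lesssim\sqrt n$. So the first term has norm $\lesssim\sqrt n\,\|\Sigma^{1/2}Za\|\lesssim\sqrt n\,D$. Since $k\le n/2$, we have $n\lambda_{n+1}^2\le2T$. Lemma \ref{lem:hw} with $Q=(I_p-\pi_n)\Sigma$ therefore shows that the second term has norm
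\[
\lesssim\big(\sqrt{nT}+n\lambda_{n+1}\big)\|a\|\lesssim\sqrt T\le\sqrt n\,D.
\]
After applying $P$, the third term has norm at most $L\|Pa\|$, which is bounded in \eqref{eq:Pa}. This proves the claim. The rest of the proof is deterministic.

\paragraph{The optimality condition.}
Let $X=\theta\one^\top+Z$ be the matrix with columns $\eta_iY_i$. Let $\alpha$ minimize $\|X\alpha\|^2+n\lambda\|\alpha\|^2$ subject to $\one^\top\alpha=1$, and put $u=X\alpha=\theta+Z\alpha$. The Lagrange condition is
\[
X^\top u+n\lambda\alpha=\gamma\one,
\]
and taking the inner product with $\alpha$ gives $\gamma=\|u\|^2+n\lambda\|\alpha\|^2$. Multiplying the condition by $X$ gives $(XX^\top+n\lambda I_p)u=\gamma X\one$. Thus, if $u\ne0$, the vector $u/\gamma$ solves the normal equations of the ridge problem and lies in the range of $X$. It therefore equals $\hat\theta_\lambda$, also when $\lambda=0$, and $\hat\eta_\lambda=\sign\langle u,\cdot\rangle$.

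Write $\alpha=a+\beta$. Then $P\beta=\beta$ and $\pi u=\pi\theta+\pi Z\beta$. Applying $P$ to the Lagrange condition gives $P(Z^\top u+n\lambda\alpha)=0$, that is,
\begin{equation}\label{eq:foc}
P\big(Z^\top\pi u+Z^\top\bar\theta+Ba+B\beta\big)=0.
\end{equation}
The inner product of \eqref{eq:foc} with $\beta$ is
\begin{equation}\label{eq:energy}
\|\pi Z\beta\|^2+\beta^\top B\beta+\langle\beta,Z^\top\theta+PBa\rangle=0.
\end{equation}
Since $\beta^\top B\beta\ge L\|\beta\|^2/2$, the bound \eqref{eq:N4} yields
\begin{equation}\label{eq:beta}
L\|\beta\|\lesssim\sqrt n\,D.
\end{equation}

\paragraph{Control of the denominator in \eqref{eq:chernoff}.}
By \eqref{eq:N2}, \eqref{eq:foc} and \eqref{eq:N1},
\[
\sqrt n\,\|\Sigma^{1/2}\pi u\|\lesssim\|PZ^\top\pi u\|\le\|Z^\top\bar\theta\|+\|PBa\|+2L\|\beta\|.
\]
Next, $u-\pi u=\bar\theta+Za+\bar Z\beta$, and $\|\Sigma^{1/2}\bar Z\|_\infty^2\le2L\lambda_{k+1}\le2L^2/n$. Therefore
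\[
\|\Sigma^{1/2}(u-\pi u)\|\le\|\Sigma^{1/2}\bar\theta\|+\|\Sigma^{1/2}Za\|+\sqrt{2/n}\,L\|\beta\|.
\]
Inserting \eqref{eq:N3}, \eqref{eq:N4} and \eqref{eq:beta} into these two displays gives $\|\Sigma^{1/2}u\|\lesssim D$.

\paragraph{Control of the numerator in \eqref{eq:chernoff}.}
Add the left side of \eqref{eq:energy} to $\langle\theta,u\rangle=\|\theta\|^2+\langle Z^\top\theta,a+\beta\rangle$. The leading coordinates form a square:
\[
\langle\theta,u\rangle=\|\pi\theta+\pi Z\beta\|^2+\|\bar\theta\|^2+\langle Z^\top\theta,a\rangle+\beta^\top B\beta+\langle\beta,2Z^\top\bar\theta+PBa\rangle.
\]
Drop this square and use $\beta^\top B\beta+\langle\beta,y\rangle\ge-\|y\|^2/(2L)$, valid for every $y$. With \eqref{eq:N1} and $\|PBa\|\le2L\|a\|$, we get
\begin{align*}
\langle\theta,u\rangle&\ge\|\bar\theta\|^2-\|a\|\,\|Z^\top\theta\|-\frac{4\|Z^\top\bar\theta\|^2+\|PBa\|^2}{L}\\
&\ge\tfrac12\|\bar\theta\|^2-\|a\|\big(\|Z^\top\theta\|+2\|PBa\|\big)\ \ge\ \tfrac12\|\bar\theta\|^2-C_2D,
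\end{align*}
where the constant $C_2$ comes from \eqref{eq:N3} and \eqref{eq:N4}.

If $\|\bar\theta\|^2\le4C_2D$, the asserted bound exceeds $1$ for $C$ large enough. Otherwise $\langle\theta,u\rangle\ge\|\bar\theta\|^2/4>0$. In particular $u\ne0$, and \eqref{eq:chernoff} proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Since $\rho$ is increasing, we may assume that $\|\theta\|^2=\Delta^2\lambda_1$. Take $\delta=e^{-n\Delta^2}\le e^{-\rho(\Delta)}$ in Theorem \ref{thm:main}. Then $D^2\le\lambda_1^2(2\Delta^2+r(\Sigma^2)/n)$ and $\|\theta-\pi_k\theta\|^2\ge4\Delta^2\lambda_1/5$. On the exceptional event, bound the risk by $1$. \qed

\section{Auxiliary results (Probability)}

We use the Hanson--Wright inequality \cite[Theorem 1.1]{RV13} in the following form. There is an absolute constant $K_0$ such that, for every standard vector $\xi$, every fixed square matrix $Q$ and every $y>0$,
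\[
\Prob\Big(|\xi^\top Q\xi-\Tr Q|>K_0\big(\sqrt y\,\|Q\|_F+y\|Q\|_\infty\big)\Big)\le2e^{-y}.
\]

\begin{lem}\label{lem:hw}
There is an absolute constant $K$ with the following property. Let $H$ be a standard $m\times d$ matrix, let $Q$ be a fixed positive semidefinite $m\times m$ matrix, and let $s\ge d$. With probability at least $1-e^{-s}$,
\[
\|H^\top QH-\Tr(Q)I_d\|_\infty\le K\big(\sqrt s\,\|Q\|_F+s\|Q\|_\infty\big),\qquad\|H^\top QH\|_\infty\le K\big(\Tr Q+s\|Q\|_\infty\big).
\]
\end{lem}

\begin{proof}
This is the usual net argument. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The spectral norm of a symmetric matrix $M$ is at most twice the maximum of $|x^\top Mx|$ over this net. Apply the Hanson--Wright inequality with $y=4s$ to $Hx$ for each net point $x$. Since $2\cdot9^de^{-4s}\le e^{-s}$, the first bound follows. It implies the second, after enlarging $K$, because $\|Q\|_F^2\le\|Q\|_\infty\Tr Q$.
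\end{proof}

\begin{lem}\label{lem:smin}
There is an absolute constant $c_0>0$ with the following property. Let $\Gamma=(g_1,\dots,g_k)$ be a standard $n\times k$ matrix with $1\le k\le n/2$. With probability at least $1-e^{-c_0n}$,
\[
\|P\Gamma v\|\ge c_0\sqrt n\,\|v\|\quad\text{for all }v\in\mathbb R^k.
\]
\end{lem}

\begin{proof}
Fix an integer $m\ge3$ with $K(m^{-1/2}+m^{-1})\le1/4$, and first suppose that $n\ge n_0:=2m\log m$. Partition $\{1,\dots,k\}$ into at most $m$ nonempty blocks of size at most $\lceil k/m\rceil\le n/m$. For a block $J$, let $Q_J$ be the projector onto the orthogonal complement of $\one$ and the columns $g_j$, $j\notin J$. It is independent of $\Gamma_J=(g_j)_{j\in J}$, and $\Tr Q_J\ge n-k\ge n/2$. Apply Lemma \ref{lem:hw} conditionally on $Q_J$, with $s=n/m$. With probability at least $1-e^{-n/m}$, for all $v$,
\[
\|P\Gamma v\|^2\ge\|Q_J\Gamma v\|^2=\|Q_J\Gamma_Jv_J\|^2\ge\tfrac14n\|v_J\|^2.
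\]
Every $v$ has a block with $\|v_J\|^2\ge\|v\|^2/m$. The total failure probability is at most $me^{-n/m}\le e^{-n/(2m)}$, which proves the lemma for $n\ge n_0$.

For $n<n_0$, it suffices to show that the least eigenvalue $\nu$ of $M=\Gamma^\top P\Gamma$ exceeds a positive absolute constant with probability bounded away from zero, and then to decrease $c_0$. The determinant of $M$ is the product over $j$ of the squared distances from $g_j$ to $\operatorname{span}(\one,g_1,\dots,g_{j-1})$. Each factor has conditional mean at least $n-j\ge1$ given the preceding columns. Hence, for every $\varepsilon>0$,
\[
1\le\E\det M\le\varepsilon\,\E(\Tr M)^{k-1}+\Prob(\nu>\varepsilon)^{1/2}\big(\E(\Tr M)^{2k}\big)^{1/2}.
\]
Both moments are bounded by absolute constants when $n<n_0$, so a small absolute $\varepsilon$ gives the claim.
\end{proof}

\end{document}
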